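# A PROOF BY CLIPPING THAT THE LOÈVE-KARHUNEN EXPANSION MINIMIZES ENTROPY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ensemble of normalized signals assigns a probability $\rho_i$ to each member of a complete orthonormal system. Watanabe's theorem states that the entropy of the $\rho_i$ is least when the system consists of eigenfunctions of the autocorrelation operator. We prove it by clipping the eigenvalues at a level $t$, summing the diagonal of the clipped operator, and integrating against $dt/t$. The only estimate is that the smaller of two numbers exceeds neither. Infinite dimension, zero or repeated eigenvalues, and infinite entropy need no separate treatment. One choice of $t$ shows that the eigenfunctions, in descending order of eigenvalue, also minimize the truncation error. Another shows that only eigenfunction systems minimize the entropy, provided the minimum is finite, a proviso which cannot be removed. Compared with the classical proof by Jensen's inequality, the argument assumes less and delivers these three conclusions together. For the entropy inequality alone it is of about the same length.

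## SECTION I

## INTRODUCTION

There is a plain way to judge how concentrated a probability distribution is. Picture the probabilities as columns, cut every column off at height $t$, and weigh what is left standing. At $t=0.5$, the distribution $(0.9,0.1)$ leaves $0.6$, whereas $(0.5,0.5)$ leaves $1$. A concentrated distribution leaves little. Apart from an additive constant, the entropy is the total of these remainders over all heights, with weight $dt/t$. To compare two entropies it is therefore enough to compare the remainders at each height.

We apply this remark to the main theorem of Watanabe's report on the Loève-Karhunen (L-K) expansion (ref 13, theorem 1). Section II fixes the notation, and section III contains the whole proof. Section IV obtains the error-minimizing property from the same estimate. Uniqueness is treated in section V and appendix I. The applications of the expansion to classification are outside our scope.

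Watanabe deduces the theorem from the H-theorem for double-stochastic matrices, which he quotes without proof. He settles uniqueness by means of connected families of indices, and he proves the error-minimizing property by a matrix completion due to Kakutani. Jorgensen and Song (ref 7) approach the entropy through the partial-sum inequalities of Schur and Fan (ref 3). The passage from such inequalities to the entropy of infinite sequences is worked out by Li and Busch (ref 9).

The simplest earlier proofs known to us come from quantum mechanics, where the inequality predates the report (see refs 1 and 14). One, associated with Peierls (ref 11), writes each $\rho_i$ as an average of eigenvalues, applies Jensen's inequality to $-p\log p$, and sums. The other, going back to Klein (ref 8), uses the estimate $\log x\le x-1$ instead. Each rests on an analytic inequality for the logarithm, and on its strict form for uniqueness. The error-minimizing property then needs a second estimate, for instance Jensen's inequality for another function.

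The present proof is simpler in two specific respects. It invokes neither a convexity theorem nor an inequality for the logarithm, which enters only as the integral of $1/t$. Also, a single estimate, eq 5, yields the entropy inequality, its equality condition and the error-minimizing property. The price is one termwise integration. If simplicity is measured only by the length of the proof of the bare inequality, we do not improve on the classical arguments, which also take a few lines.

The ingredients are not new, and what is offered here is their arrangement into a direct proof. Building concave functions out of functions with one corner is an idea of Hardy, Littlewood and Pólya (ref 5). Eq 5 is the instance of Peierls' estimate for such a function, where it can be read off without Jensen's inequality. The choice of level in section IV is used by Mari, Giovannetti and Holevo (ref 10, lemma 3), who credit Wehrl (ref 14). The clipped sum is familiar in statistics as the ideal risk of Donoho and Johnstone (ref 2). Closest in plan is Frenkel's proof that quantum relative entropy is monotone, which integrates an elementary trace inequality over a parameter (ref 4). Jenčová (ref 6) extended his integral formula to infinite dimension and used it to study equality, and Yoeli and Gour (ref 15) have given a short proof of the formula. We do not need that operator formula, since the scalar identity in eq 4 suffices.

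## SECTION II

## THE COMPRESSION PROBLEM

Let $f^{(\alpha)}$ be finitely or countably many unit vectors of $L^2(a,b)$, with weights $w^{(\alpha)}\ge0$ of sum one. Inner products are linear in the second argument. By a *system* we mean a complete orthonormal sequence. The autocorrelation operator is

$$Gu=\sum_\alpha w^{(\alpha)}\langle f^{(\alpha)},u\rangle f^{(\alpha)} . \tag{1}$$

In a system $\{\psi_i\}$, the mean square of the $i$-th expansion coefficient is

$$\rho_i=\sum_\alpha w^{(\alpha)}|\langle\psi_i,f^{(\alpha)}\rangle|^2=\langle\psi_i,G\psi_i\rangle . \tag{2}$$

These numbers are non-negative, and they sum to one by Parseval's identity. Their entropy is

$$S(\{\psi_i\})=-\sum_i\rho_i\log\rho_i\in[0,\infty], \tag{3}$$

with natural logarithms and $0\log0=0$.

An *L-K system* is a system $\{\phi_j\}$ with $G\phi_j=\lambda_j\phi_j$. One exists because $G$ is compact and self-adjoint. By eq 2 its probabilities are the $\lambda_j$.

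Below, sums are exchanged with sums or integrals only when all terms are non-negative, so the exchange is valid whether or not the result is finite (ref 12, chapter 1).

## SECTION III

## MINIMUM ENTROPY BY CLIPPING

For $0\le p\le1$, splitting the range of integration at $t=p$ gives

$$\int_0^1\min(p,t)\,\frac{dt}{t}=p-p\log p . \tag{4}$$

**Theorem 1 (Watanabe).** For every L-K system $\{\phi_j\}$ and every system $\{\psi_i\}$,

$$S(\{\phi_j\})\le S(\{\psi_i\}).$$

**Proof.** For $0\le t\le1$ define the clipped operator $G_t$ by $G_t\phi_j=\min(\lambda_j,t)\phi_j$. Both $G-G_t$ and $tI-G_t$ are diagonal in $\{\phi_j\}$ with non-negative entries, so

$$\langle\psi_i,G_t\psi_i\rangle\le\min(\rho_i,t). \tag{5}$$

The left side is $\sum_j\min(\lambda_j,t)|\langle\phi_j,\psi_i\rangle|^2$. Summing over $i$ by Parseval's identity, we get

$$\sum_j\min(\lambda_j,t)\le\sum_i\min(\rho_i,t). \tag{6}$$

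Integrate against $dt/t$ over $(0,1)$. By eq 4 the result is $1+S(\{\phi_j\})\le1+S(\{\psi_i\})$. ∎

Appendix I shows that when the minimum is finite, only L-K systems attain it.

## SECTION IV

## MINIMUM ERROR FROM THE SAME ESTIMATE

Suppose that only the terms indexed by a finite set $F$ are kept in the expansion. By Parseval's identity the mean square error is

$$E_\psi(F)=\sum_\alpha w^{(\alpha)}\Big\|f^{(\alpha)}-\sum_{i\in F}\langle\psi_i,f^{(\alpha)}\rangle\psi_i\Big\|^2=\sum_{i\notin F}\rho_i . \tag{7}$$

Write $E_\psi(n)$ when $F=\{1,\dots,n\}$.

**Theorem 2 (Schur, Fan; ref 13, eq 32).** Let $\{\phi_j\}$ be an L-K system with $\lambda_1\ge\lambda_2\ge\cdots$. Then $E_\phi(n)\le E_\psi(n)$ for every system $\{\psi_i\}$ and every $n\ge1$.

**Proof.** Put $t=\lambda_n$ in eq 6. The left side equals $nt+E_\phi(n)$, and the right side is at most $nt+E_\psi(n)$. ∎

Watanabe draws attention to the fact that the two criteria select the same system. Clipping shows why. For $t>0$ the quantity $t|F|+E_\psi(F)$ charges $t$ for each index kept and $\rho_i$ for each index discarded. Its least value is $\sum_i\min(\rho_i,t)$, attained at the finite set $F=\{i:\rho_i>t\}$. Hence eq 4 gives

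$$1+S(\{\psi_i\})=\int_0^1\min_F\Big(|F|+\frac{E_\psi(F)}{t}\Big)\,dt . \tag{8}$$

The entropy is thus a non-decreasing function of the truncation errors.

## SECTION V

## EXAMPLE OF NON-UNIQUENESS: AN ENSEMBLE OF INFINITE ENTROPY

Ref 13 adds to theorem 1 that minimizing systems can differ only through degeneracy of $G$. For finitely many signals, $G$ has finite rank, the minimum is finite, and appendix I proves this assertion. For infinitely many signals, finiteness of the minimum has to be assumed (compare ref 9, remark 2.5).

To see this, take the signals to be the members of a system $\{\phi_j\}$, with weights

$$\lambda_j=\frac{c}{(j+1)\log^2(j+1)},\qquad j=1,2,\dots, \tag{9}$$

where $c$ makes the sum one. Then $G\phi_j=\lambda_j\phi_j$, and $-\lambda_j\log\lambda_j$ is asymptotic to $c/(j\log j)$, so $S(\{\phi_j\})=\infty$. By theorem 1 every system has infinite entropy, and so every system is a minimizer. This includes the one obtained by replacing $\phi_1,\phi_2$ with $(\phi_1\pm\phi_2)/\sqrt2$. These two functions are not eigenfunctions, because $\lambda_1\ne\lambda_2$.

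## APPENDIX I

## THE CASE OF EQUALITY

**Theorem 1, continued.** Suppose $S(\{\phi_j\})<\infty$. Then $S(\{\psi_i\})=S(\{\phi_j\})$ if and only if $\{\psi_i\}$ is an L-K system.

**Proof.** If both are L-K systems, apply theorem 1 in both directions.

Conversely, let $d_i(t)\ge0$ be the right side of eq 5 minus the left side. It is continuous on $[0,1]$, since $\|G_t-G_s\|\le|t-s|$. The summation and integration of section III give

$$S(\{\psi_i\})=S(\{\phi_j\})+\sum_i\int_0^1d_i(t)\,\frac{dt}{t}. \tag{10}$$

If the entropies are equal and finite, every $d_i$ therefore vanishes on all of $[0,1]$. Fix $i$ and put $t=\rho_i$. Then

$$\langle\psi_i,(G-G_t)\psi_i\rangle=\langle\psi_i,(tI-G_t)\psi_i\rangle=d_i(t)=0 .$$

Both operators are diagonal in $\{\phi_j\}$ with non-negative entries. For $b_j\ge0$, the equation $\sum_jb_j|u_j|^2=0$ forces every $b_ju_j$ to vanish. Hence both operators annihilate $\psi_i$, and $G\psi_i=G_t\psi_i=\rho_i\psi_i$. ∎

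## APPENDIX II

## GENERAL DOUBLE-STOCHASTIC MATRICES

The inequalities in lemma 1 and theorem 2 of ref 13 are stated for any probability distribution $\{\lambda_j\}$ and for $\rho_i=\sum_jA_{ij}\lambda_j$, where $A_{ij}\ge0$ and all rows and columns of $A$ sum to one. They follow in the same way. Since the rows sum to one,

$$\sum_jA_{ij}\min(\lambda_j,t)\le\min(\rho_i,t), \tag{11}$$

which takes the place of eq 5. Since the columns sum to one, summation over $i$ gives eq 6. Integration against $dt/t$ then gives the H-theorem. When the $\lambda_j$ descend, the choice $t=\lambda_n$ gives $\sum_{j>n}\lambda_j\le\sum_{i>n}\rho_i$, that is, $\sum_{i\le n}\rho_i\le\sum_{j\le n}\lambda_j$.
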